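# Bilateral Boundary Control of One-Dimensional Reaction-Diffusion PDEs with Spatially Varying Coefficients: Sharp Bounds on the Feedback Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how small the gain kernels of a stabilizing boundary feedback can be for $u_t=\epsilon u_{xx}+\lambda(x)u$, with Dirichlet actuators at one end (unilateral control) or at both ends (bilateral control). The profile $\lambda$ is Lipschitz and positive somewhere, and $\epsilon\to0$. Backstepping kernels can be exponentially large in this regime. We give explicit laws whose kernels have squared $L^2$ norm $O(1/\epsilon)$. For $\lambda\ge0$, we find the exact leading constant of the least gain as a functional of the profile. The unilateral formula holds for all such profiles. The bilateral formula is always a lower bound, and it is attained for single-peaked profiles and, under a generic non-resonance condition, for all others. Depending on the profile, the second actuator saves nothing at leading order or saves an arbitrarily large factor. In the $L^1$ norm, the least gain never exceeds $1$, and it tends to $1$ when $\lambda\ge0$.

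## I. Introduction

Backstepping stabilizes a reaction-diffusion equation with an arbitrary reaction profile from one end of its domain [2]. Vazquez and Krstic [1] extended the method to actuators at both ends, and measured control effort by the $L^1$ norm of the gain kernels. For constant coefficients and large $\delta=L\sqrt{\lambda/\epsilon}$, they found that the bilateral law needs less effort than the unilateral one. The bilateral effort is still exponentially large: their integral for it equals $2(\cosh\delta-1)$.

Bilateral designs have since been given for general hyperbolic systems [3], for an arbitrary folding point [4], and for coupled parabolic systems [5]. In [4] the dependence of the gains on the folding point is examined numerically for a varying profile. Quantitative work on rapid stabilization [6]–[8] bounds kernels, transformations or transients of parabolic systems by $e^{C\sqrt\omega}$, where $\omega$ is the decay rate. These works do not determine the least gain.

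This paper addresses that question for spatially varying $\lambda$. We minimize over all stabilizing integral feedback laws and obtain a formula involving the tunnelling distances between the unstable regions and the two ends. The formula shows when a second actuator is useful. A comparison of two particular designs cannot decide this.

The focus is on the size of the gains. We do not claim small transients, small input signals or robustness, and we do not treat the hyperbolic equations of [1].

Several of our tools are classical. The gains come from the residue formula of pole assignment (see, e.g., [9]). The lower bounds use Poisson–Jensen formulas in the spirit of [10], and a determinant inequality of the type used in sum rules [11]. The distances are the Agmon distances of tunnelling theory [12], and the genericity argument is modeled on Wegner's [13]. The target system used for the $L^1$ bound is a diffusion with jumps from the boundary, as in [14].

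Section II states the results. Section III studies the closed-loop spectrum and the open-loop modes. Section IV gives the control laws, and Section V proves the lower bounds. Section VI compares unilateral and bilateral control, and Section VII contains concluding remarks.

## II. Reaction-Diffusion PDEs

Consider
$$u_t=\epsilon u_{xx}+\lambda(x)u,\qquad u(t,\pm L)=\int_{-L}^Lk_\pm(\xi)u(t,\xi)\,d\xi, \tag{1}$$
on $[-L,L]$, where $\lambda$ is real and Lipschitz with $\max\lambda>0$, and $k_\pm\in L^2$ are real. The gains are *stabilizing* if (1) is exponentially stable in $L^2$. To prescribe a decay rate $c$, replace $\lambda$ by $\lambda+c$. Define
$$G_2=\inf\big(\|k_+\|_{L^2}^2+\|k_-\|_{L^2}^2\big),\qquad J_2^*=\inf\big(\|k_+\|_{L^1}+\|k_-\|_{L^1}\big)$$
over all stabilizing gains. Let $G_1$ and $J_1^*$ be the same infima with $k_-=0$. The index counts the actuators.

Write $\gamma=L/\sqrt\epsilon$ and $\bar\lambda=\frac1{2L}\int_{-L}^L\lambda$. For $\sigma>0$, the Agmon distances from $x$ to the ends are
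$$d_-(x,\sigma)=\frac1L\int_{-L}^x\sqrt{(\sigma-\lambda)_+}\,d\xi,\qquad d_+(x,\sigma)=\frac1L\int_x^L\sqrt{(\sigma-\lambda)_+}\,d\xi .$$
Set $D_1=d_-$ and $D_2=\max(d_-,d_+)$. For $\beta\ge0$, let
$$f_\beta(\sigma)=2\sqrt{\sigma+\beta^2}-2\beta\operatorname{arsinh}\frac{\beta}{\sqrt\sigma}=2\sqrt\sigma-2\int_0^\beta\operatorname{arsinh}\frac r{\sqrt\sigma}\,dr . \tag{2}$$
This function decreases in $\beta$. For $m=1,2$, define $\beta_m$ as the least $\beta\ge0$ such that
$$f_\beta(\sigma)\le D_m(x,\sigma)\quad\text{whenever }0<\sigma\le\lambda(x). \tag{3}$$

**Theorem 1.** *Let $\epsilon\to0$ with $\lambda$ and $L$ fixed.*

*(a) $\limsup\epsilon G_2\le\limsup\epsilon G_1\le L(\beta_1^2-\bar\lambda)$.*

*(b) $\limsup\epsilon G_2\le L(\beta_2^2-\bar\lambda)$ in each of the following cases.*

- *(i) The profile is single-peaked, meaning that every set $\{\lambda\ge\sigma\}$ is an interval.*
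- *(ii) The limit is taken along values of $\epsilon$ for which the gaps between positive open-loop eigenvalues are at least $e^{-o(\gamma)}$.*
- *(iii) $\lambda=\lambda_0+\tau x$, where $\lambda_0$ is any Lipschitz function, $\tau$ lies outside a null set depending on $\lambda_0$, and $\gamma$ avoids a set of finite measure depending on $\lambda$.*

*(c) Let $m\in\{1,2\}$. If $\min\lambda\ge-\beta_m^2$, in particular if $\lambda\ge0$, then*
$$\liminf\epsilon G_m\ge L(\beta_m^2-\bar\lambda)>0 .$$

Thus, for $\lambda\ge0$,
$$G_m\sim\frac L\epsilon\,(\beta_m^2-\bar\lambda),$$
always when $m=1$, and in cases (i)–(iii) when $m=2$. The second result concerns the norm used in [1].

**Theorem 2.** *For every $\epsilon>0$ one has $J_2^*\le J_1^*\le1$. If $\min\lambda\ge-\beta_2^2$, there is $c>0$ such that, for all small $\epsilon$, all stabilizing gains satisfy $\max_\pm\|k_\pm\|_{L^1}\ge1-e^{-c\gamma}$.*

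Rescaling space and time gives
$$u_t=u_{xx}+\gamma^2v(x)u,\qquad x\in[-1,1],\qquad v(x)=\lambda(Lx).$$
From now on $k_\pm$ are the rescaled gains, $\|\cdot\|$ is the $L^2$ norm, and $\|k\|^2=\|k_+\|^2+\|k_-\|^2$. The $L^1$ norms are unchanged, and $\epsilon G_m/L$ is the infimum of $\|k\|^2/\gamma^2$. We write $\bar v=\bar\lambda$. Constants $C$ do not depend on $\gamma$.

We first check the positivity in Theorem 1(c). Suppose $\bar v>0$, and put $M=\max v$. Jensen's inequality gives $D_m(x,M)\le2\sqrt{M-\bar v}$. On the other hand, (2) gives $f_\beta(M)>2\sqrt{M-\beta^2}$ for $0<\beta^2\le M$. Hence $\beta_m^2>\bar v$ whenever $\bar v>0$. Under the hypothesis of (c), $\beta_m=0$ would force $v\ge0$, and so $\bar v>0$, which is a contradiction. Under that hypothesis we therefore have $\beta_m>0$ and $\beta_m^2>\bar v$.

## III. Characteristic Function and Open-Loop Modes

### A. The closed-loop spectrum

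Let $A=\partial_x^2+\gamma^2v$ with Dirichlet conditions. Denote its eigenvalues by $s_1>s_2>\cdots$, its real orthonormal eigenfunctions by $\varphi_j$, and its resolvent by $R_0=(s-A)^{-1}$. Write $\langle f,g\rangle=\int_{-1}^1fg$ and $\ell_\pm u=u(\pm1)-\langle k_\pm,u\rangle$. The closed-loop operator $A_k$ is $\partial_x^2+\gamma^2v$ on $\{u\in H^2:\ell_\pm u=0\}$.

Let $N(\cdot,y;s)$ solve
$$\varphi''+\gamma^2v\varphi=s\varphi \tag{4}$$
with $\varphi(y)=0$ and $\varphi'(y)=1$. Apply $\ell_+$ to $N$ in its first variable and $\ell_-$ in its second. The result is an entire function $F(s)$, equal to the determinant of the boundary conditions on a basis of solutions with Wronskian one. Its zeros are the eigenvalues of $A_k$, and
$$|F(s)|\le(1+\|k_+\|_{L^1})(1+\|k_-\|_{L^1})\max_{x,y}|N(x,y;s)| . \tag{5}$$
For $k=0$ it is $F_0(s)=N(1,-1;s)$.

The functions $g_+=N(\cdot,-1;s)/F_0$ and $g_-=N(1,\cdot\,;s)/F_0$ solve (4), with $g_\pm(\pm1)=1$ and $g_\pm(\mp1)=0$. Let $H(s)$ be the $2\times2$ matrix with entries $\langle k_\iota,g_\kappa\rangle$, $\iota,\kappa\in\{+,-\}$. Then
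$$S:=\det(I-H)=F/F_0,$$
$$(s-A_k)^{-1}\psi=R_0\psi+c_+g_++c_-g_-,\qquad \binom{c_+}{c_-}=(I-H)^{-1}\binom{\langle k_+,R_0\psi\rangle}{\langle k_-,R_0\psi\rangle}. \tag{6}$$
For $s=p^2$ with $\operatorname{Re}p\ge1$,
$$g_\pm=g_\pm^0+\gamma^2R_0(vg_\pm^0),\qquad g_\pm^0=\frac{\sinh p(1\pm x)}{\sinh2p},\qquad\|g^0_\pm\|\le\frac C{\sqrt{\operatorname{Re}p}} . \tag{7}$$

For fixed $\gamma$ and $k$, these formulas give $\|(s-A_k)^{-1}\|=O(1/|s|)$ as $s\to\infty$ in $|\arg s|\le3\pi/4$. Thus $A_k$ generates an analytic semigroup and has compact resolvent. The gains are stabilizing exactly when $F$ has no zero in $\operatorname{Re}s\ge0$.

### B. Growth of solutions

For a nonzero solution of (4), put $\rho=(|\varphi|^2+\gamma^{-2}|\varphi'|^2)^{1/2}$ and $h_\gamma=\gamma^{-1}\log\rho$.

**Lemma 1.** *Let $\gamma\to\infty$ and $s=\gamma^2\sigma$, with $\sigma\to\sigma_0\in\mathbb R$. Set $a=\sqrt{(\sigma_0-v)_+}$.*

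*(a) Uniformly for $y<x$, $\;|h_\gamma(x)-h_\gamma(y)|\le\int_y^xa+o(1)$.*

*(b) Suppose $s$ and $\varphi$ are real and $v<\sigma_0$ on $[y,x]$. Then $h_\gamma(x)-h_\gamma(y)$ tends to $\int_y^xa$ if $\varphi\varphi'(y)\ge0$, and to $-\int_y^xa$ if $\varphi\varphi'(x)\le0$.*

*Proof.* For a positive Lipschitz function $w$, the quantity $E=w|\varphi|^2+|\varphi'|^2/(\gamma^2w)$ satisfies
$$|(\log E)'|\le\frac{|w'|}w+\gamma\frac{|w^2+\sigma-v|}w . \tag{8}$$
Take $w=(|\sigma_0-v|+\theta^2)^{1/2}$. The last fraction is at most $2a+\theta+|\sigma-\sigma_0|/\theta$. Integrate, then let $\gamma\to\infty$ and $\theta\to0$. This proves (a).

In the first case of (b), we may assume $\varphi,\varphi'\ge0$ at $y$, and this persists on $[y,x]$. On a subinterval where $\sigma-v\ge a_0^2>0$,
$$(\varphi'+\gamma a_0\varphi)'\ge\gamma a_0(\varphi'+\gamma a_0\varphi),$$
and $\varphi'+\gamma a_0\varphi$ is comparable to $\gamma\rho$. Finer and finer partitions give the lower bound, and (a) gives the upper bound. The second case follows by reflection. ∎

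### C. Boundary fluxes of the unstable modes

Set $b_j^-=\varphi_j'(-1)$ and $b_j^+=-\varphi_j'(1)$. These numbers are nonzero.

**Lemma 2.** *Let $\gamma\to\infty$, with $j$ depending on $\gamma$ and $s_j/\gamma^2\to\sigma_0>0$. Then*
$$|b_j^-|\le e^{-\gamma f_{\beta_1}(\sigma_0)+o(\gamma)} .$$
*In cases (i)–(iii) of Theorem 1, also*
$$\min_\pm|b_j^\pm|\le e^{-\gamma f_{\beta_2}(\sigma_0)+o(\gamma)} .$$

*Proof.* Take $\varphi=\varphi_j$. On any fixed interval, $\max\rho$ and the $L^2$ norm of $\varphi$ agree up to powers of $\gamma$, by (4) and Sobolev's inequality. The functions $h_\gamma$ are uniformly Lipschitz. Passing to subsequences, we may assume $h_\gamma\to h$ uniformly, with $\max h=0$. Note that $\gamma^{-1}\log|b_j^\pm|\to h(\pm1)$ and $\sigma_0\le\max v$.

Lemma 1(a) gives $|h'|\le a$. On compact subsets of $\{v<\sigma_0\}$, the derivative of $\varphi\varphi'$ is positive for large $\gamma$. By Lemma 1(b), on each component of this set we have $h'=-a$ up to some point and $h'=a$ after it. On a component containing $-1$ we have $h'=a$ throughout, and on one containing $1$ we have $h'=-a$. It follows that $|h'|=a$ almost everywhere, and that $h$ attains its maximum at a point $x_*$ with $v(x_*)\ge\sigma_0$.

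Let $x_1$ be the first point where $v\ge\sigma_0$. Then $h(-1)=h(x_1)-d_-(x_1,\sigma_0)\le-f_{\beta_1}(\sigma_0)$ by (3). This is the first claim.

Call $y$ a *valley* if $h(y)<\min(\max_{[-1,y]}h,\max_{[y,1]}h)$. If there is no valley, $h$ is monotone on each side of $x_*$. Then $h(\pm1)=-d_\pm(x_*,\sigma_0)$, and (3) gives the second claim. It remains to exclude valleys.

In case (i), $h$ increases, stays constant and then decreases, so there is no valley.

For the other cases, suppose a valley exists. Then there are $\theta>0$ and an interval $J$ on which $h$ is at least $2\theta$ below its maximum on each side of $J$. Cut $\varphi$ off smoothly in the left third of $J$, keeping the left part. Do the same in the right third, keeping the right part. After normalization we obtain two functions with disjoint supports, each satisfying
$$\|(A-s_j)\psi\|\le e^{-\theta\gamma}$$
for large $\gamma$. Hence $A$ has two eigenvalues within $e^{-\theta\gamma}$ of $s_j$, which is impossible in case (ii). Also, for every $y$ in the middle third of $J$, the Dirichlet problems on $(-1,y)$ and $(y,1)$ each have an eigenvalue within $e^{-\theta\gamma}$ of $s_j$.

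In case (iii), write the rescaled profile as $v_0+\tau x$, and let $\tau$ range over a bounded interval. Call $(\tau,\gamma)$ *bad* if, for some $y\in(-1,1)\cap\lfloor\gamma\rfloor^{-1}\mathbb Z$, these two problems have positive eigenvalues within $\gamma^{-5}$ of each other. There are $O(\gamma^3)$ choices of $y$ and of the two indices.

Fix one choice, and let $\phi_l,\phi_r$ be the normalized eigenfunctions. The right eigenvalue minus the left one has $\tau$-derivative
$$\gamma^2\int|x-y|\,(\phi_l^2+\phi_r^2)\,dx>0 .$$
For a positive eigenvalue, $1\le2\|(x-y)\phi\|\|\phi'\|\le C\gamma\|(x-y)\phi\|$. So the derivative is at least $1/C$ wherever the eigenvalues are positive. For each $\gamma$, the bad values of $\tau$ therefore have measure $O(\gamma^{-2})$.

By Fubini's theorem, for almost every $\tau$ the bad values of $\gamma$ have finite measure. A valley would make every sufficiently large $\gamma$ in our sequence bad. Hence no valley occurs when $\gamma$ avoids this set. ∎

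## IV. Explicit Control Laws

This section proves Theorem 1(a) and (b). Fix $m$ and $\beta>\beta_m$, so that $\alpha:=\beta^2-\bar v>0$. Let $n$ be an even integer with $|n-2\beta\gamma|\le1$. We assign the characteristic function
$$F_*(s)=2\,\mathsf i_n\big(2\sqrt{s+1}\big),\qquad\mathsf i_n(x)=\sqrt{\frac\pi{2x}}\,I_{n+1/2}(x).$$
It is entire because $n$ is even. Its zeros lie in $(-\infty,-1]$, because $J_{n+1/2}$ has only real zeros. The control laws are
$$k_+=\sum_j\kappa_j\varphi_j,\qquad k_-=\vartheta k_+,\qquad\kappa_j=-F_*(s_j)\,\frac{b_j^+b_j^-}{b_j^++\vartheta b_j^-}. \tag{9}$$
For $m=1$ we take $\vartheta=0$. For $m=2$, the number $\vartheta$ is chosen below.

### A. Properties of the assigned function

Debye's expansion [15, §10.41] gives
$$\gamma^{-1}\log F_*(\gamma^2\sigma)\to f_\beta(\sigma)\quad\text{locally uniformly for }\sigma>0 . \tag{10}$$
Also, $F_*$ is nonnegative and increasing on $[-1,\infty)$. For $s=-1-z^2$, the finite expansion of spherical Bessel functions [15, §10.49] reads
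$$F_*(s)=\frac{e^{2iz}B(z)-e^{-2iz}B(-z)}{2iz},\qquad B(z)=\sum_{l=0}^n\frac{(n+l)!}{l!\,(n-l)!}\Big(\frac i{4z}\Big)^l . \tag{11}$$
Since $(n+l)!/(n-l)!\le(n(n+1))^l$, we have $|B(z)-1|\le C\gamma^2/z$ for $z\ge\gamma^2$. By dominated convergence, $B(z)\to e^{i\beta^2/\zeta}$ when $z/\gamma^2\to\zeta>0$.

For real $z\ge0$, $|F_*|=2|\mathsf j_n(2z)|$, where $\mathsf j_n(x)=\sqrt{\pi/2x}\,J_{n+1/2}(x)$. We need the two bounds
$$|F_*|\le C\gamma^{-5/6}\quad(z\ge0),\qquad|zF_*|\le\sqrt2\quad\big(2z^2\ge n(n+1)\big). \tag{12}$$
The first follows from Landau's inequality $|J_\nu(x)|\le x^{-1/3}$ for $\nu,x>0$ [16], used for $x\ge n/4$, and from $|\mathsf j_n(x)|\le x^n/(2n+1)!!$, used for $x\le n/4$. For the second, $\psi=x\,\mathsf j_n(x)$ solves $\psi''+Q\psi=0$ with $Q=1-n(n+1)/x^2$. The quantity $Q\psi^2+\psi'^2$ increases to $1$, so $\psi^2\le2$ where $Q\ge1/2$.

### B. High modes

Write $s_j=-1-z_j^2$. Call a mode *high* if $z_j$ is real and $z_j\ge Z\gamma$, where $Z\ge2\beta$ is a large constant. The other modes, called *low*, number $O(\gamma)$.

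For a high mode, put $\omega=(z_j^2+1+\gamma^2v)^{1/2}$, and write $\varphi_j=r\omega^{-1/2}\sin\phi$ and $\varphi_j'=r\omega^{1/2}\cos\phi$. Then
$$\phi'=\omega+\frac{\omega'}{2\omega}\sin2\phi,\qquad\frac{r'}r=-\frac{\omega'}{2\omega}\cos2\phi,\qquad\frac{\omega'}\omega=O\Big(\frac{\gamma^2}{z_j^2}\Big).$$
The phase $\phi$ runs between multiples of $\pi$ and increases by $j\pi$. Integrating, and using $\|\varphi_j\|=1$, we obtain
$$j\pi-2z_j=\frac{\gamma^2\bar v+1}{z_j}+O\Big(\frac{\gamma^4}{z_j^3}+\frac{\gamma^2}{z_j^2}\Big),\qquad|b_j^\pm|=z_j\Big(1+O\Big(\frac{\gamma^2}{z_j^2}\Big)\Big). \tag{13}$$
Take $Z$ so large that $z_j/2\le|b_j^\pm|\le2z_j$ and $z_j$ is comparable to $j$.

Provided $\vartheta\to0$, formulas (9) and (11)–(13) give
$$|\kappa_j|\le C\min(1,\gamma^2/j),\qquad\kappa_j^2\to\sin^2(\alpha/\zeta)\quad\text{when }\frac{j\pi}{2\gamma^2}\to\zeta>0 .$$
In particular $k_+\in L^2$. Dominated convergence yields
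$$\gamma^{-2}\sum_{\rm high}\kappa_j^2\to\frac2\pi\int_0^\infty\sin^2\frac\alpha\zeta\,d\zeta=\alpha . \tag{14}$$

### C. Low modes and the second actuator

Define $\theta>0$ by $3\theta=f_{\beta_m}(\max v)-f_\beta(\max v)$. By (2), $f_\beta\le f_{\beta_m}-3\theta$ on $(0,\max v]$.

For $m=2$, choose $\log(1/\vartheta)\in[\theta\gamma,2\theta\gamma]$ at distance at least $1/C$ from the numbers $\log|b_j^-/b_j^+|$ of all low modes. This is possible because there are only $O(\gamma)$ of them. Then $|b_j^++\vartheta b_j^-|\ge\max(|b_j^+|,\vartheta|b_j^-|)/C$. For low modes we conclude that
$$|\kappa_j|\le C|F_*(s_j)||b_j^-|\quad(m=1,2),\qquad|\kappa_j|\le Ce^{2\theta\gamma}|F_*(s_j)|\min_\pm|b_j^\pm|\quad(m=2). \tag{15}$$

Low modes also satisfy $|b_j^\pm|\le C\gamma$. Indeed, $\varphi_j'^2+(\gamma^2v-s_j)\varphi_j^2$ has integral $O(\gamma^2)$ and derivative $\gamma^2v'\varphi_j^2$, so it is uniformly $O(\gamma^2)$.

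By (12) and (15), the low modes with $s_j\le-1$ contribute $O(\gamma^{4/3})$ to $\sum\kappa_j^2$.

Among the remaining modes, choose one with largest $|\kappa_j|$, and pass to a subsequence with $s_j/\gamma^2\to\sigma_0\ge0$. If $\sigma_0>0$, then (10), (15) and Lemma 2 give $|\kappa_j|\le e^{-\theta\gamma+o(\gamma)}$. If $\sigma_0=0$, the same bound follows from the monotonicity of $F_*$ and from $f_\beta(0+)=-\infty$. These modes contribute $o(1)$.

Together with (14), this proves $\|k\|^2/\gamma^2\to\beta^2-\bar v$.

### D. Stability

Green's formula gives $\langle g_\pm,\varphi_j\rangle=b_j^\pm/(s-s_j)$. Thus $g_\pm$ has a simple pole at $s_j$ with residue $b_j^\pm\varphi_j$. Since $N(\cdot,-1;s_j)=\varphi_j/b_j^-$, it follows that $F_0'(s_j)=1/(b_j^+b_j^-)$.

For the laws (9), $S=1-\langle k_+,g_++\vartheta g_-\rangle$. By the choice of $\kappa_j$, the function $S-F_*/F_0$ has no poles.

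Now fix $\gamma$. The Volterra equation for (4) gives, as $|z|\to\infty$,
$$N(x,y;s)=\frac{\sin z(x-y)}z+O\big(|z|^{-2}e^{|x-y||\operatorname{Im}z|}\big). \tag{16}$$
By (11) and (16), $S-F_*/F_0$ is uniformly bounded on the circles $|z|=(l+\frac12)\frac\pi2$ for large integers $l$. It is therefore constant. It tends to zero as $s\to+\infty$, so $F=F_*$ and the gains are stabilizing.

Letting $\beta\downarrow\beta_m$ proves Theorem 1(a) and (b). ∎

## V. Lower Bounds for Arbitrary Control Laws

We show that stability forces $S$ to be exponentially small on part of the real axis, and then compute the gain that this requires.

### A. Two half-plane inequalities

We use the Riesz and Herglotz representations [17]. If $W\ge0$ is superharmonic in $\operatorname{Re}q>0$, then for $y>0$,
$$W(y)=c_0y+\int_{\mathbb R}\frac{y\,d\nu_1(\omega)}{y^2+\omega^2}+\int\Gamma(y,q)\,d\nu_2(q),\qquad\Gamma(y,q)=\operatorname{artanh}\frac{2y\xi}{y^2+|q|^2}. \tag{17}$$
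Here $\xi=\operatorname{Re}q$, $c_0\ge0$, and the measures are nonnegative. The measure $\nu_2$ vanishes where $W$ is harmonic.

**Lemma 3.** *Let $W$ be as above.*

*(a) Let $0<\beta<b$ and $t=\operatorname{artanh}(\beta/b)$. If $W$ is harmonic where $\operatorname{Re}q^2>\beta^2$, then*
$$yW(y)\ge\frac\beta t\,\frac{W(b)}{1+C/y^2}\qquad(y\ge b),$$
*with $C$ depending only on $\beta$ and $b$.*

*(b) If $yW(y)\to\Lambda<\infty$ as $y\to\infty$, then $\int_{y_1}^{y_2}W\le\Lambda\big(\log(y_2/y_1)+C\big)$ for $0<y_1<y_2$, with $C$ absolute.*

*Proof.* (a) The first two terms of (17) satisfy the inequality with the factor $b$, and $b\ge\beta/t$. For the third term we claim that
$$\Gamma(b,q)\le2t\xi/\beta\quad\text{if }\operatorname{Re}q^2\le\beta^2 . \tag{18}$$
By scaling, take $b=\cosh t$ and $\beta=\sinh t$. If $\xi\le\beta$, convexity gives $\Gamma(b,q)\le2\operatorname{artanh}(\xi/b)\le2t\xi/\beta$. Otherwise $\xi=\sinh r$ with $r>t$, and $b^2+|q|^2\ge b^2+2\xi^2-\beta^2=\cosh2r$. Hence
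$$\Gamma(b,q)\le\operatorname{artanh}\frac{2\cosh t\sinh r}{\cosh2r}\le2r\le2t\,\frac{\sinh r}{\sinh t}.$$
This proves (18).

On the same set, $|q|^2\Gamma(b,q)\le C\xi$. This follows from (18) when $|q|\le2b$, and from the definition of $\Gamma$ otherwise. Therefore
$$y\Gamma(y,q)\ge\frac{2\xi}{1+|q|^2/y^2}\ge\frac\beta t\,\frac{\Gamma(b,q)}{1+C/y^2}.$$
Integrating against $\nu_2$ proves (a).

(b) Here $c_0=0$, and Fatou's lemma gives $\nu_1(\mathbb R)+\int2\xi\,d\nu_2\le\Lambda$. The kernel $y/(y^2+\omega^2)$ is at most $1/y$. Also $\Gamma(y,q)\le\log\big|\frac{y+\xi}{y-\xi}\big|$, and $\big(\log\big|\frac{r+1}{r-1}\big|-\frac2r\big)_+$ is integrable on $(0,\infty)$. Thus
$$\int_{y_1}^{y_2}\Gamma(y,q)\,dy\le2\xi\big(\log(y_2/y_1)+C\big),$$
and (b) follows. ∎

### B. Stability makes $S$ exponentially small

**Proposition 1.** *Let $\beta=\beta_m$ satisfy $\min v\ge-\beta^2$, and put $\alpha=\beta^2-\bar v$. Along a sequence $\gamma\to\infty$, take stabilizing gains with $\|k_\pm\|_{L^1}=O(\gamma)$, and with $k_-=0$ if $m=1$. Then*
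$$\gamma^{-1}\log|S(\gamma^2Y^2)|\le-\frac\alpha Y+\frac C{Y^3}+o(1) \tag{19}$$
*locally uniformly for $Y\ge Y_0$. The constants $C$ and $Y_0$ depend only on $v$.*

*Proof. Step 1: a point where $F$ is small.* We know that $\beta>0$, so $f_\beta(0+)=-\infty$. By compactness and the minimality of $\beta$, equality holds in (3) at some $(x_0,\sigma_0)$ with $0<\sigma_0\le v(x_0)$.

Take a smooth bump of width $\gamma^{-1/2}$, supported in $(-1,1)$ within $O(\gamma^{-1/2})$ of $x_0$. Multiply it by $e^{i\gamma x\sqrt{v(x_0)-\sigma_0}}$ and normalize. The resulting function $\psi$ satisfies $\|(A-\gamma^2\sigma_0)\psi\|=O(\gamma^{3/2})$.

The operator $A$ has $O(\gamma)$ positive eigenvalues. So there is a circle $\mathcal C$, centered at $\gamma^2\sigma_0$ with radius in $[\gamma^{7/4},2\gamma^{7/4}]$, at distance at least $1$ from its spectrum. For large $\gamma$ the circle lies in $\operatorname{Re}s>0$. The spectral theorem and closed-loop stability give
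$$\frac1{2\pi i}\oint_{\mathcal C}\langle R_0\psi,\bar\psi\rangle\,ds\to1,\qquad\oint_{\mathcal C}\langle(s-A_k)^{-1}\psi,\bar\psi\rangle\,ds=0 . \tag{20}$$

On $\mathcal C$, the quantities $\|R_0\psi\|_\infty$, $\|g_\pm\|_\infty$ and the entries of $H$ are bounded by powers of $\gamma$. Insert $(I-H)^{-1}=(F_0/F)\operatorname{adj}(I-H)$ into (6). The factor $F_0$ cancels the denominator of $g_\pm$.

On the support of $\psi$, Lemma 1(a) gives
$$|F_0g_\pm|\le e^{\gamma d_\mp(x_0,\sigma_0)+o(\gamma)}.$$
When $m=1$ we have $c_-=0$, so only $g_+$ occurs. In both cases the integrands in (20) differ by at most $e^{\gamma D_m(x_0,\sigma_0)+o(\gamma)}/|F(s)|$. Consequently some $s_*\in\mathcal C$ satisfies
$$|F(s_*)|\le e^{\gamma f_\beta(\sigma_0)+o(\gamma)} . \tag{21}$$

*Step 2: propagation.* On $\operatorname{Re}q\ge0$ define
$$\Phi(q)=\gamma q\,e^{-2\gamma q}F\big(\gamma^2(q^2-\beta^2)\big).$$
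For each $\gamma$ this function is bounded, by (5) and (16).

On the boundary $q=i\omega$ we have $\sigma=-\beta^2-\omega^2\le\min v$. For $|\omega|\le1$, Lemma 1(a) gives $|N|\le e^{o(\gamma)}$ uniformly. For $|\omega|\ge1$, inequality (8) with $w=\sqrt{v-\sigma}$ gives $|N|\le C/(\gamma|\omega|)$. By (5) and the Phragmén–Lindelöf principle,
$$M_\gamma:=\max(1,\sup|\Phi|)=e^{o(\gamma)}.$$

The function $W=\gamma^{-1}\log(M_\gamma/|\Phi|)$ is nonnegative and superharmonic. By stability it is harmonic where $\operatorname{Re}q^2>\beta^2$.

Put $b=\sqrt{\sigma_0+\beta^2}$ and $t=\operatorname{artanh}(\beta/b)$, so that $f_\beta(\sigma_0)=2b-2\beta t$. The point $q_*$ corresponding to $s_*$ tends to $b$, and (21) gives $W(q_*)\ge2\beta t-o(1)$. Harnack's inequality gives $W(b)\ge2\beta t-o(1)$. Lemma 3(a), with $y=\sqrt{Y^2+\beta^2}$, now yields
$$\gamma^{-1}\log|F(\gamma^2Y^2)|\le2y-\frac{2\beta^2}{y}+\frac C{y^3}+o(1)\le2Y-\frac{\beta^2}Y+\frac{C'}{Y^3}+o(1).$$

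For $Y^2>\max v$, the solution $N(\cdot,-1;\gamma^2Y^2)$ is increasing and convex. Its value at $1$ is therefore at least $\rho(1-1/\gamma)$. Lemma 1 gives
$$\gamma^{-1}\log F_0(\gamma^2Y^2)\ge\int_{-1}^1\sqrt{Y^2-v}\,dx-o(1)\ge2Y-\frac{\bar v}Y-\frac C{Y^3}-o(1).$$
Subtracting proves (19). ∎

### C. Proof of Theorem 1(c)

It suffices to consider stabilizing gains with $\|k\|=O(\gamma)$, to which Proposition 1 applies. Fix $R\ge Y_0$ with $R^2\ge2\max|v|$, and regard $H$ as a function of $p=\sqrt s$ on $\operatorname{Re}p\ge R\gamma$. Let $|H|$ denote its Frobenius norm.

On this half-plane, $\operatorname{dist}(p^2,(-\infty,0])\ge|p|\operatorname{Re}p$, so $\|R_0\|\le2/(|p|\operatorname{Re}p)$. The second term of (7) thus contributes at most $C\|k\|\gamma^2|p|^{-1}(\operatorname{Re}p)^{-3/2}$ to $|H|$. For the first term, write
$$g_\pm^0=\frac{e^{-p(1\mp x)}-e^{-p(3\pm x)}}{1-e^{-4p}}.$$
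Apply Plancherel's theorem, noting that $\sum_\pm e^{-2\xi(1\mp x)}\le1+e^{-2\xi}$ for $\xi>0$. We find that $H$ belongs to the Hardy space of the half-plane, and that
$$\Lambda:=\frac1{2\pi}\int_{\mathbb R}|H(R\gamma+i\omega)|^2\,d\omega\le\big(1+CR^{-2}+o(1)\big)\|k\|^2 . \tag{22}$$

Let $P$ be the Poisson extension of the boundary values of $|H|^2$. Then $|H|^2\le P$. Applying $\log r\le(r^2-1)/2$ to the singular values of $I-H$ gives
$$\log|S|\le-\operatorname{Re}\operatorname{tr}H+\tfrac12|H|^2 .$$
Hence $W=\frac12P-\operatorname{Re}\operatorname{tr}H-\log|S|$ is nonnegative and superharmonic.

Take $p=R\gamma+y$ and let $y\to\infty$. Then $\frac12yP\to\Lambda$. Also $y|H|^2\to0$, since $H$ is the Laplace transform of an $L^2$ function. Finally, $\log|S|+\operatorname{Re}\operatorname{tr}H=O(|H|^2)$. Therefore $yW\to\Lambda$.

For $y\ge\gamma$ we have $|H|\le C\|k\|/\sqrt y=o(\gamma)$, so $W\ge-\log|S|-o(\gamma)$. Integrate over $\gamma\le y\le T\gamma$ with $T$ fixed. By (19) and Lemma 3(b),
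$$\gamma^2\Big(\alpha\log\frac{R+T}{R+1}-C-o(1)\Big)\le\Lambda\,(\log T+C).$$
Insert (22), and let $\gamma$, then $T$, then $R$ tend to infinity. This gives $\liminf\|k\|^2/\gamma^2\ge\alpha$. ∎

## VI. Comparison Between Unilateral and Bilateral Gains

### A. The $L^1$ norm: proof of Theorem 2

For the upper bound we use the classical transformation operator [18, §1.2], which is the unilateral backstepping transformation of [2]. There is a continuous kernel $K$ on $-1\le\xi\le x\le1$ such that
$$\mathcal Tu(x)=u(x)-\int_{-1}^xK(x,\xi)u(\xi)\,d\xi$$
maps $N(\cdot,-1;s)$ to $w(x)=\sinh\big(\sqrt s(1+x)\big)/\sqrt s$ for every $s$.

Set $k_-=0$, and impose $\mathcal Tu(1)=\frac1\eta\int_{1-\eta}^1\mathcal Tu$ with $\eta>0$ small. This is a feedback law with
$$k_+(\xi)=\frac{\mathbf 1_{[1-\eta,1]}(\xi)}\eta+\Big[K(1,\xi)-\frac1\eta\int_{1-\eta}^1K(x,\xi)\mathbf 1_{\xi<x}\,dx\Big].$$
As $\eta\to0$, the bracket stays bounded and tends to zero for $\xi<1$. Hence $\|k_+\|_{L^1}\to1$.

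If $\operatorname{Re}s\ge0$, then $(|w|^2)''=2|w'|^2+2\operatorname{Re}s\,|w|^2\ge0$. Since $w(-1)=0$ and $w'(-1)=1$, the function $|w|$ is strictly increasing. Therefore $F(s)=w(1)-\frac1\eta\int_{1-\eta}^1w\ne0$. The law is stabilizing, and $J_1^*\le1$.

For the lower bound, take a sequence $\gamma\to\infty$ and stabilizing gains with $r=\max_\pm\|k_\pm\|_{L^1}<1$. Fix $Y$ large. Proposition 1 with $m=2$ gives $|S(\gamma^2Y^2)|\le e^{-2c\gamma}$ for large $\gamma$, where $c>0$ depends only on $v$.

At $s=\gamma^2Y^2$, the maximum principle gives $g_\pm\ge0$ and $g_++g_-\le1$. The absolute row sums of $H$ are then at most $r$, so $|S|\ge(1-r)^2$. Hence $r\ge1-e^{-c\gamma}$. ∎

For $\lambda\ge0$, then, both least $L^1$ efforts tend to $1$. The exponential growth in [1], and the advantage of two actuators in that norm, are properties of the particular laws compared there.

### B. The $L^2$ norm

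Writing $\beta=\sqrt\sigma\sinh t$ gives $f_\beta(\sigma)=2\sqrt\sigma(\cosh t-t\sinh t)$. This vanishes at $\beta=\mu\sqrt\sigma$, where $\mu=\sinh t_0$ and $t_0\tanh t_0=1$. Numerically, $\mu^2\approx2.277$.

**Even single-peaked profiles.** If $\lambda\ge0$ is even and single-peaked, then $D_1=D_2$ at every point occurring in (3). Hence $G_2/G_1\to1$. For constant $\lambda$, the common limit of $\epsilon G_m$ is $(\mu^2-1)L\lambda$.

**Linear profiles.** Let $\lambda=M(1+x/L)/2$. In (3) we have $D_1=D_2=4\sigma^{3/2}/(3M)$. Equality holds when
$$\sigma=\tfrac32M(\cosh t-t\sinh t),\qquad\beta^2=\sigma\sinh^2t .$$
The largest $\beta$ occurs at $t\tanh t=2/3$, where $\sigma\approx0.726M$ and $\beta^2\approx0.807M$. Thus $\epsilon G_1$ and $\epsilon G_2$ tend to approximately $0.307LM$. The modes that determine the gain are not the most unstable ones.

For the reflected profile, $G_2$ is unchanged, while $\epsilon G_1\to(\mu^2-\frac12)LM\approx1.777LM$. This exceeds the value for the constant profile $M$, although that plant is more unstable.

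**Two peaks.** Let $\lambda_0$ take values in $[\theta,1]$, equal $1$ at $\pm L$, and equal $\theta$ for $|x|\le(1-\theta)L$. Let $\lambda=\lambda_0+\tau x$, with $|\tau|L<\theta$ and $\tau$ as in case (iii).

If $2\theta<\sigma\le\lambda(x)$, then $x$ lies in one of the two peaks, and $D_2\ge(2-2\theta)\sqrt{\sigma-2\theta}$. So $D_2\ge2\sqrt\sigma-O(\sqrt\theta)$ throughout (3). By (2), $\beta_2\to0$ as $\theta\to0$.

In contrast, $\beta_1\ge\mu\sqrt{1-\theta}$ whichever end is actuated, and $\bar\lambda\to0$. The limit of $G_2/G_1$, taken as in (iii), can therefore be made arbitrarily small. In the laws (9), this saving comes from a second actuator whose own gain is exponentially small.

## VII. Concluding Remarks

For every Lipschitz profile that is positive somewhere, the laws (9) stabilize the reaction-diffusion equation with gains of $L^2$ norm $O(\epsilon^{-1/2})$. For nonnegative profiles, the least gain is given at leading order by (3), always with one actuator and in cases (i)–(iii) with two.

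Two cases remain open. When several peaks produce exponentially close eigenvalues, Theorem 1 only brackets the bilateral constant. When $\min\lambda<-\beta_m^2$, it gives only upper bounds. It would also be useful to quantify the tradeoff between gain, transient and robustness, and to carry out the same analysis for the hyperbolic systems of [1].
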